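# Adaptive Networks with Noisy Links and Negative Combination Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nodes of an adaptive network usually form convex combinations of their neighbors' estimates. We show that this convention can cost an unbounded factor when all receivers of a noisy message observe the same noise. We consider diffusion LMS with identical nodes, white Gaussian regressors and a fixed noise ratio. Performance is measured by the network mean-square deviation as the step-size tends to zero on each fixed network. On a star with $N$ nodes, convex weights give only a bounded gain over no cooperation. If weights may be negative, the best gain of the same algorithm has exact order $N^{1/4}$. We prove a lower bound on the deviation for every connected network and all real weights, and construct weights that attain it within a constant factor on all trees and planar networks. With independent noise on each link, negative weights give only a bounded gain on these networks.**

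***Index Terms*—Adaptive networks, diffusion adaptation, noisy links, negative weights, performance limits.**

## I. Introduction

A group of agents can learn more accurately than any of its members by exchanging estimates locally. Diffusion adaptation [2] models this behavior by letting each node move towards its neighbors. Over perfect links, attraction is all that is needed: for small step-sizes, suitable nonnegative weights reproduce centralized performance on any connected network [3].

Tu and Sayed [1] studied the case in which each node broadcasts a noisy copy of its estimate. They optimized the nonnegative weights of two nodes and found that link noise forces a node to rely more on itself. Larger networks were analyzed in [4], [5]. In particular, [5] derives a rule for nonnegative weights when each link has its own independent noise. In a related model of opinion formation, Banerjee and Compte [6] found that a star performs poorly because its center passes correlated errors to all other agents. Negative weights have been used to speed up averaging [7], and are admitted in the symmetric designs of [8], where the noise does not scale with the weights. We know of no earlier result that determines their value over noisy links.

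In this paper, we keep the algorithm and the broadcast noise of [1] and remove only the sign constraint. The nodes are identical, the step-size is vanishingly small, and performance is averaged over the nodes. We obtain the following results.

1. With convex weights, the gain from cooperation is at most of the order of the square root of the *average degree*. It is therefore bounded on trees and planar networks (Theorem 1).
2. With real weights, the gain is at most of order $1/\Theta(G)$, where $\Theta(G)$ is the value of a convex program on the graph. In particular, it is at most of the order of the square root of the *spectral radius* of the graph (Theorem 2).
3. The order $1/\Theta(G)$ is attained on the star, where it equals $N^{1/4}$, and on all trees and planar networks (Theorems 3 and 4). On arbitrary connected networks, the gain is unbounded if, and only if, $\Theta(G)\to0$ (Theorem 5).

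The construction uses a feature of [1] that disappears in the model of [5]. The noise in a hub's broadcast moves all its neighbors together. The hub can detect this motion in their replies and push against it. Correcting channel noise through feedback is a classical idea [9], [10]. Here it is done by the combination weights alone, with no extra memory, no extra messages and no direct access to the noise.

## II. System Model

Let $G$ be a connected undirected graph with $N\ge2$ nodes and adjacency matrix $\Gamma$. Node $k$ has $D_k$ neighbors other than itself, and $\bar D$ is the average of the $D_k$. The nodes estimate $w^\circ\in\mathbb R^M$ from the data
$$d_k(i)=u_{k,i}w^\circ+v_k(i).$$
They run the Adapt-then-Combine (ATC) algorithm of [1]:
$$
\begin{aligned}
\psi_{k,i}&=w_{k,i-1}+\mu u_{k,i}^T\,[d_k(i)-u_{k,i}w_{k,i-1}],\\
w_{k,i}&=a_{k,k}\psi_{k,i}+\sum_{l\ne k}a_{k,l}(\psi_{l,i}+n_{l,i}).
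\end{aligned}\tag{1}
$$
The regressors are Gaussian with covariance $\sigma_u^2I_M$. The measurement noise has variance $\sigma_v^2$, and the link noise $n_{l,i}$ has covariance $\sigma_n^2I_M$. All these variables have zero mean and are independent of one another, over time and across nodes. Note that all neighbors of node $l$ receive the same $n_{l,i}$. We set
$$\eta=\mu\sigma_u^2,\qquad \tau=\sigma_u^2\sigma_n^2/\sigma_v^2>0 .$$

The rows of $A=[a_{k,l}]$ sum to one, and $a_{k,l}=0$ if $k\neq l$ are not adjacent. We call the weights *convex* if they are nonnegative, and *signed* if no sign constraint is imposed. With $\tilde w_{k,i}=w^\circ-w_{k,i}$, the network mean-square deviation is
$$\mathrm{MSD}=\limsup_{i\to\infty}\frac1N\sum_kE\|\tilde w_{k,i}\|^2 .$$
Without cooperation, it is asymptotic to $\mathrm{MSD}_0=M\mu\sigma_v^2/2$ as $\mu\to0$. Our object of study is
$$\xi(G)=\lim_{\mu\to0}\ \inf_{A\text{ signed}}\ \frac{\mathrm{MSD}}{\mathrm{MSD}_0}.\tag{2}$$
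The same quantity for convex weights is denoted by $\xi_+(G)$. The weights may depend on $\mu$. We refer to $1/\xi$ and $1/\xi_+$ as *gains*.

The graph will enter through
$$\boxed{\ \Theta(G)=\max\Big\{\frac1N\sum_k\theta_k:\ \ \theta_k\ge0,\ \ \theta_k^2D_k\le1,\ \ \big\|\mathrm{diag}\{\theta_k^2\}\,\Gamma\big\|\le1\Big\}\ }\tag{3}$$
where $\|\cdot\|$ is the spectral norm. This is a convex program in the variables $\theta_k^2$. Every feasible point has $\theta_k\le1$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\tau$ and may change from line to line.

## III. Mean-Square Performance

### A. Variance Relation

Write the off-diagonal part of $A$ as $\eta B$. Let $b_k$ be the $k$th row of $B$, and define
$$h_k=1+\sum_lb_{k,l},\qquad H=\mathrm{diag}\{h_k\}-B,\qquad L=H-I,$$
so that $A=I-\eta L$. By the Cauchy–Schwarz inequality, the $k$th row of $L$ has norm at most $\sqrt{D_k+1}\,\|b_k\|$.

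Let $P_i$ be the $N\times N$ matrix with entries $E\tilde w_{k,i}^T\tilde w_{l,i}/\mathrm{MSD}_0$. Define $\Psi_i$ in the same way from the errors in $\psi_{k,i}$. Gaussian regressors satisfy $E(u^Tu)^2=(M+2)\sigma_u^4I_M$, so (1) gives the exact recursion
$$
\begin{aligned}
\Psi_i&=(1-\eta)^2P_{i-1}+(M+1)\eta^2\,\mathrm{diag}(P_{i-1})+2\eta I,\\
P_i&=A\Psi_iA^T+2\tau\eta BB^T .
\end{aligned}\tag{4}
$$
We call $B$ *stable* if all eigenvalues of $H$ have positive real part. In that case, let $P$ be the solution of
$$HP+PH^T=2I+2\tau BB^T,\tag{5}$$
and write $p_k=P_{kk}$.

*Lemma 1:* For fixed stable $B$, the weights $A=I-\eta L$ give $\mathrm{MSD}/\mathrm{MSD}_0\to\mathrm{Tr}(P)/N$ as $\mu\to0$. The limit (2) exists and equals the infimum of $\mathrm{Tr}(P)/N$ over stable $B$ supported on the edges of $G$. The same holds for $\xi_+$, with $B$ restricted to be nonnegative.

*Proof:* Recursion (4) has the form $P_i=\mathcal T(P_{i-1})+R$. Here $\mathcal T$ is linear and preserves positive semidefiniteness, and $R\succeq0$. For fixed $B$,
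$$\mathcal T(X)=X-\eta(HX+XH^T)+O(\eta^2),\qquad R=2\eta(I+\tau BB^T)+O(\eta^2).\tag{6}$$
If $B$ is stable, then $\mathcal T$ has spectral radius less than one for small $\eta$, and its fixed point tends to the solution of (5). If $B$ is nonnegative, so is $A$ for small $\eta$.

Conversely, take any sequence of step-sizes tending to zero, with weights for which $\mathrm{MSD}/\mathrm{MSD}_0$ stays bounded. Since $P_i\succeq\sum_{j<i}\mathcal T^j(R)$, this series converges to a fixed point $P\succeq0$ of (4) with $\mathrm{Tr}(P)/N\le\mathrm{MSD}/\mathrm{MSD}_0$. Thus $P$ is bounded along the sequence, and the corresponding $\Psi$ satisfies $\Psi-P=O(\eta)$. The diagonal of (4) gives
$$P_{kk}\ge\Psi_{kk}-2\eta(L\Psi)_{kk}+2\tau\eta\|b_k\|^2 .$$
Hence $\|b_k\|^2=O(1+\|b_k\|)$, and $B$ is bounded as well.

Along a subsequence, $(B,P)$ converges, and by (6) the limit satisfies (5). If $y^*H=\lambda y^*$ with $y\neq0$, then (5) yields $\mathrm{Re}(\lambda)\,y^*Py\ge\|y\|^2$. The limit $B$ is therefore stable. ∎

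The Combine-then-Adapt algorithm of [1] obeys the same recursion, with $\Psi_i$ as its error matrix. All results below thus hold for it too.

The matrix $P$ is the stationary covariance of the scalar processes
$$\dot x_k=-h_kx_k+\sum_lb_{k,l}(x_l+n_l)+v_k,\tag{7}$$
where the $v_k$ and $n_l$ are now independent white noises with spectral densities $2$ and $2\tau$. If $h_k>0$, we can integrate (7) and apply Minkowski's inequality to get
$$\sqrt{p_k}\le\frac1{h_k}\sum_l|b_{k,l}|\sqrt{p_l}+\sqrt{\frac{1+\tau\|b_k\|^2}{h_k}} .\tag{8}$$

### B. Convex Weights and Independent Links

Introduce the convex decreasing function
$$g(D)=\min_{\beta\ge0}\frac{1+\tau\beta^2}{1+\sqrt D\,\beta}=\frac{2}{1+\sqrt{1+D/\tau}} .$$

*Theorem 1:* Every network satisfies $\xi_+(G)\ge g(\bar D)$. If $n_{l,i}$ in (1) is replaced by independent copies, one for each receiver, then the limit (2) for signed weights is at least $g(\bar D+1)$.

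*Proof:* If $B$ is nonnegative, so are the entries of $e^{-Ht}$, and hence those of $P$. The diagonal of (5) then gives $h_kp_k\ge1+\tau\|b_k\|^2$. Since $h_k\le1+\sqrt{D_k}\,\|b_k\|$, we have $p_k\ge g(D_k)$. Jensen's inequality proves the first claim.

With independent links, $BB^T$ is replaced by its diagonal in (4) and (5), and the proof of Lemma 1 is unchanged. Therefore,
$$\mathrm{Tr}(P)=\sum_k(1+\tau\|b_k\|^2)\,Y_k,\qquad Y_k=2\int_0^\infty\|e^{-Ht}e_k\|^2dt,$$
where $e_k$ is the $k$th basis vector. For $y(t)=e^{-Ht}e_k$, we have
$$1=y_k(0)^2=2\int_0^\infty y_k\,(Hy)_k\,dt\le\big(1+\sqrt{D_k+1}\,\|b_k\|\big)Y_k .$$
The $k$th term of $\mathrm{Tr}(P)$ is thus at least $g(D_k+1)$, and Jensen's inequality applies again. ∎

### C. A Lower Bound for Signed Weights

We return to the model (1). As in the energy conservation approach [11], we test the variance relation against a weighting matrix. Our weighting matrix depends on the combination weights. We use two standard facts [12]: the matrix square root is monotone, and the nuclear norm is dual to the spectral norm.

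*Theorem 2:* Every network satisfies
$$\xi(G)\ \ge\ \frac{\min\{1,\tau\}}{23}\,\Theta(G)\ \ge\ \frac{\min\{1,\tau\}}{23\sqrt{8\|\Gamma\|}} .\tag{9}$$

*Proof:* Let $B$ be stable and let $\theta$ be feasible in (3). Put
$$\Delta=\mathrm{diag}\{|h_k|\},\qquad S=(\Delta^2+BB^T)^{1/2}.$$
Since $HH^T\preceq2S^2$, the matrix $S$ is invertible and $\|S^{-1}H\|\le\sqrt2$. Multiplying (5) by $S^{-1}$ and taking traces gives
$$\sqrt2\,\mathrm{Tr}(P)\ge\mathrm{Tr}(S^{-1}HP)=\mathrm{Tr}(S^{-1})+\tau\,\mathrm{Tr}(S^{-1}BB^T).$$

We have $S\succeq\Delta$. Consequently, $\epsilon_k=S_{kk}-|h_k|$ is nonnegative and $|h_k|(S^{-1})_{kk}\le1$. It follows that
$$\mathrm{Tr}(S^{-1}BB^T)=\mathrm{Tr}(S)-\mathrm{Tr}(S^{-1}\Delta^2)\ge\sum_k\epsilon_k .$$
Using also $(S^{-1})_{kk}\ge1/S_{kk}$, we obtain
$$\sqrt2\,\mathrm{Tr}(P)\ge\min\{1,\tau\}\sum_k\Big(\frac1{|h_k|+\epsilon_k}+\epsilon_k\Big).\tag{10}$$

Let $U=\{k:\theta_k|h_k|>2\}$. For $k\notin U$ with $\theta_k>0$, either $\epsilon_k\ge\theta_k$ or $|h_k|+\epsilon_k\le3/\theta_k$. Hence
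$$\frac1{|h_k|+\epsilon_k}+\frac{\epsilon_k}2\ge\frac{\theta_k}3\qquad(k\notin U).\tag{11}$$

To treat $U$, observe that $\mathrm{Tr}(S)$ is the nuclear norm of $[\Delta\ \ B]$. If $\|Z\|\le1$, then $[I-ZZ^T\ \ Z]$ has spectral norm at most one, because $(I-ZZ^T)^2+ZZ^T\preceq I$. Duality now gives
$$\sum_k\epsilon_k=\mathrm{Tr}(S)-\mathrm{Tr}(\Delta)\ge\mathrm{Tr}(BZ^T)-\mathrm{Tr}(\Delta ZZ^T).$$
Choose $Z=\mathrm{diag}\{\zeta_k\}\Gamma$, with $\zeta_k=\theta_k/(2h_k)$ on $U$ and $\zeta_k=0$ elsewhere. Since $|\zeta_k|\le\theta_k^2$, we have $\|Z\|\le1$. On $U$ we have $|h_k|>2/\theta_k\ge2$, and so
$$\sum_k\epsilon_k\ge\sum_{k\in U}\Big[\frac{\theta_k}2\Big(1-\frac1{h_k}\Big)-\frac{\theta_k^2D_k}{4|h_k|}\Big]\ge\sum_{k\in U}\Big[\frac{\theta_k}4-\frac{\theta_k}8\Big].\tag{12}$$
Adding (11) over $k\notin U$ to one half of (12) shows that the sum in (10) is at least $\sum_k\theta_k/16$. Since $16\sqrt2<23$, the first inequality in (9) follows.

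For the second, recall that $\bar D\le\|\Gamma\|$. At least half of the nodes therefore have $D_k\le2\|\Gamma\|$. Take $\theta_k=(2\|\Gamma\|)^{-1/2}$ on these nodes and zero elsewhere. ∎

## IV. Optimal Combination Weights

### A. The Star

We divide the leaves of a star into a slow group and a fast group. The hub is attracted by the first and repelled by the second. Its own noise displaces the fast group more than the slow one, so the difference between the groups reveals that noise.

*Lemma 2:* On a star with hub $0$ and $m\ge1$ leaves, there is a stable $B$ such that
$$p_l\le Cm^{-1/4}\ \text{ for every leaf } l,\qquad p_0\le Cm^{3/4}.$$

*Proof:* For $m<9$, take $B=0$. Otherwise, set $\delta=m^{1/4}$ and $W=m^{3/4}$, so that $W\ge3\delta$. Split the leaves into two groups of sizes $m_1,m_2\ge m/3$. For a leaf $l$ in group $j\in\{1,2\}$, let
$$\boxed{\ b_{l,0}=j\delta-1,\qquad b_{0,l}=\frac{\beta_j}{m_j},\qquad \beta_1=\frac{(W-\delta)^2}{\delta},\qquad\beta_2=-\frac{(W-2\delta)^2}{\delta}.\ }$$
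Then $h_l=j\delta$ and $h_0=1+2W-3\delta\in[W,2W]$. Since $W^2=m\delta^2$, we also have
$$\sum_l|b_{0,l}|\le2W^2/\delta,\qquad\|b_0\|^2\le6W^2.\tag{13}$$

The Schur complement of the leaf block in $sI+H$ is
$$f(s)=s+h_0-\sum_j\frac{\beta_j(j\delta-1)}{s+j\delta}=(s+1)\Big(1+\sum_j\frac{\beta_j}{s+j\delta}\Big)=\frac{(s+1)(s+W)^2}{(s+\delta)(s+2\delta)} .$$
The eigenvalues of $H$ therefore lie in $\{1,\delta,2\delta,W\}$, and $B$ is stable.

Let $z=x_0+n_0$ be the hub's broadcast. In transfer function notation, (7) gives, for a leaf $l$ in group $j$,
$$x_l=y_l+z_j,\qquad y_l=\frac{v_l}{s+j\delta},\qquad z_j=\frac{j\delta-1}{s+j\delta}\,z .$$
The variance of $y_l$ is $1/(j\delta)$. Substituting into the hub's equation gives
$$f(s)\,z=(s+h_0)n_0+v_0+\sum_lb_{0,l}(y_l+n_l).$$
The terms on the right are independent. By (13), their total spectral density is at most
$$2\tau(\omega^2+4W^2)+2+12(1+\tau)W^2\le20(1+\tau)(\omega^2+W^2).$$
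The filter from this sum to $z_j$ has squared modulus at most
$$\frac{4\delta^2(\omega^2+4\delta^2)}{(\omega^2+1)(\omega^2+W^2)^2}.$$
Consequently,
$$
Ez_j^2\le\frac{80(1+\tau)\delta^2}{2\pi}\int_{-\infty}^{\infty}\frac{(\omega^2+4\delta^2)\,d\omega}{(\omega^2+1)(\omega^2+W^2)}
\le80(1+\tau)\Big(\frac{\delta^2}{2W}+\frac{2\delta^4}{W^2}\Big)\le\frac{200(1+\tau)}{\delta}.
$$
Thus $p_l\le C/\delta$. Finally, (8) and (13) give $\sqrt{p_0}\le CW\delta^{-3/2}+C\sqrt W$. Since $W=\delta^3$, we conclude that $p_0\le CW$. ∎

*Theorem 3:* For the star with $N$ nodes,
$$\xi_+(G)\ge g(2)\qquad\text{and}\qquad cN^{-1/4}\le\xi(G)\le CN^{-1/4}.$$

*Proof:* The star has $\bar D<2$ and $\|\Gamma\|=\sqrt{N-1}$. The lower bounds follow from Theorems 1 and 2, and the upper bound from Lemmas 1 and 2. ∎

### B. Sparse Networks

Call $G$ *$\kappa$-sparse*, for an integer $\kappa\ge1$, if its edges can be oriented so that at most $\kappa$ edges leave each node. Then any set of nodes $F$ spans at most $\kappa|F|$ edges. Trees are $1$-sparse, and planar graphs are $3$-sparse [13]. We fix such an orientation and write $k\to l$. It serves only in the analysis and does not restrict communication. In this subsection, constants may also depend on $\kappa$.

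We first give each node a *level* $q_k$, which is the gain we aim for at that node. Let $q_0$ be the least power of two with $q_0^2\ge16\kappa$. Let $q$ descend through the powers of two, starting above $N$ and $q_0$ and ending at $q_0$. Round $q$ has two steps.

- **(a)** While some node, assigned or not, has at least $q^4$ unassigned neighbors, declare it a *hub*. All these neighbors become its *leaves* and are assigned level $q$.
- **(b)** Simultaneously assign level $q$ to all unassigned nodes with $D_k\ge q^2$. These nodes are *listeners*. The *sources* of a listener are its neighbors that were assigned before this step.

Nodes that remain at the end receive level $q_0/2$. A node becomes a hub at most once. A node of level at most $q$ is still unassigned after round $2q$, so
$$D_k<4q_k^2,\qquad\text{and every node has fewer than }16q^4\text{ neighbors of level at most }q.\tag{14}$$
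Set $\Lambda=\sum_k1/q_k$.

*Lemma 3:* There is a stable $B$ with $\mathrm{Tr}(P)\le C\Lambda$.

*Proof:* A hub has a large error and must not be used as a leaf or a source elsewhere. We remove such conflicts by building a small exceptional set $F$ in four stages.

1) Put all hubs in $F$. The leaves of each hub contribute at least one to $\Lambda$, so there are at most $\Lambda$ hubs.

2) Add each listener $k$ with fewer than $D_k/2$ sources. Such a node has more than $D_k/2$ neighbors of level at most $q_k$. Since $D_k\ge16\kappa$, at least $D_k/4$ of them satisfy $l\to k$. These contribute at least $D_k/(4q_k)\ge q_k/4\ge1$ to $\Lambda$. Each $l$ is counted at most $\kappa$ times, so this stage adds at most $\kappa\Lambda$ nodes.

3) Dissolve every star in which at least half of the leaves are themselves hubs, and add its leaves to $F$. The number of new nodes is at most the number of hubs, and so at most $\Lambda$.

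4) Repeatedly add any listener that has at least half of its sources in $F$. Each listener added here has at least $D_k/4\ge4\kappa$ edges to sources in $F$. These edges are distinct for distinct listeners, since a source is assigned before its listener. The final set $F$ spans at most $\kappa|F|$ edges, so this stage adds at most $|F|/4$ nodes.

Altogether, $|F|\le\frac43(\kappa+2)\Lambda$.

We now choose the weights. For each undissolved star of level $q$, apply Lemma 2 to its hub and its $m\ge q^4/2$ leaves outside $F$. These stars are disjoint. Each leaf has $p_l\le C/q$, and the hub has $p_0\le Cm/q$. The stars thus contribute at most $C\Lambda$ to $\mathrm{Tr}(P)$.

A listener $k\notin F$ has at least $D_k/4\ge q_k^2/4$ sources outside $F$. It gives them equal weights $b_{k,l}$ with sum $q_k$, so that $\|b_k\|^2\le4$. All other nodes take $b_k=0$. The matrix $H$ is then block triangular, and $B$ is stable.

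For such a listener, (8) gives
$$\sqrt{p_k}\le\max_l\sqrt{p_l}+\sqrt{(1+4\tau)/q_k},$$
where $l$ ranges over its sources outside $F$. Each of them is either a leaf with $\sqrt{p_l}\le C_1q_k^{-1/2}$, or a listener of level at least $2q_k$. Choose $C_2$ such that
$$C_2\ge\max\{C_1,\ C_2/\sqrt2\}+\sqrt{1+4\tau}.$$
Downward induction on the level gives $p_k\le C_2^2/q_k$. The listeners outside $F$ therefore contribute at most $C\Lambda$.

Every remaining node has $p_k=1$, and either lies in $F$ or has level $q_0/2$. There are at most $|F|+q_0\Lambda/2$ such nodes. ∎

*Lemma 4:* $\Lambda\le CN\,\Theta(G)$.

*Proof:* For each node $l$, consider the nodes $k$ with $k\to l$, and say that $k$ places load $q_k^{-4}$ on $l$. If the total load exceeds $6\kappa$, let $q(l)$ be the largest level for which the load from nodes of level at least $q(l)$ exceeds $6\kappa$. Then let $l$ *mark* all $k\to l$ with $q_k<q(l)$. By (14), the load that unmarked nodes place on any node is at most $6\kappa+16$.

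Again by (14), the nodes marked by $l$ contribute to $\Lambda$ at most
$$16\,q(l)^3\,(8^{-1}+8^{-2}+\cdots)<3\,q(l)^3 .$$
On the other hand, $\sum_{k:\,k\to l}1/q_k\ge6\kappa\,q(l)^3$. Summing over $l$, we find that the marked nodes contribute at most
$$\frac1{2\kappa}\sum_l\ \sum_{k:\,k\to l}\frac1{q_k}\le\frac\Lambda2 .$$

Set $\theta_k=\alpha/q_k$ for unmarked nodes and $\theta_k=0$ for marked ones, where $\alpha>0$. By (14), $\theta_k^2D_k\le4\alpha^2$. To bound the spectral norm, we split $\Gamma$ along the orientation, as in [14]. For any vector $x$, the Cauchy–Schwarz inequality gives
$$\sum_k\theta_k^4\Big(\sum_{l:\,k\to l}x_l\Big)^2\le\kappa\sum_lx_l^2\sum_{k:\,k\to l}\theta_k^4\le\kappa(6\kappa+16)\alpha^4\|x\|^2,$$
$$\sum_k\theta_k^4\Big(\sum_{l:\,l\to k}x_l\Big)^2\le\sum_k\theta_k^4D_k\sum_{l:\,l\to k}x_l^2\le4\kappa\alpha^4\|x\|^2 .$$
Hence $\theta$ is feasible in (3) for some $\alpha$ that depends only on $\kappa$. It follows that $N\Theta(G)\ge\alpha\Lambda/2$. ∎

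Combining Lemmas 1, 3 and 4 with Theorems 1 and 2, and noting that $\bar D\le2\kappa$, we obtain the main result.

*Theorem 4:* For every connected $\kappa$-sparse network,
$$\boxed{\ \xi_+(G)\ge g(2\kappa),\qquad c\,\Theta(G)\le\xi(G)\le C\,\Theta(G),\ }$$
where $c$ and $C$ depend only on $\tau$ and $\kappa$. ∎

### C. Arbitrary Networks

Let $\gamma$ be the domination number of $G$, that is, the size of a smallest set that contains or is adjacent to every node.

*Theorem 5:* Every connected network satisfies
$$\xi(G)\le C(\gamma/N)^{1/4}\qquad\text{and}\qquad\xi(G)\le C\,\Theta(G)^{2/7}.$$
Hence, for fixed $\tau$, a sequence of connected networks has $\xi\to0$ if, and only if, $\Theta\to0$.

*Proof:* The nodes can be partitioned into $\gamma$ stars, some of which may have no leaves. By Lemma 2, a star with $N_j$ nodes contributes at most $CN_j^{3/4}$ to $\mathrm{Tr}(P)$. Concavity gives the first bound.

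For the second, fix a real number $m\ge1$ and run step (a) alone, with threshold $m$. Delete all hubs from the leaf sets and apply Lemma 2 to the resulting disjoint stars. Each star originally had at least $m$ leaves, so together they contribute at most $CNm^{-1/4}$. The other nodes belong to the unassigned set $U$, and we let them work without cooperation.

Every node has fewer than $m$ neighbors in $U$, so $\sum_{k\in U}D_k\le Nm$. At most $Nm^{-1/4}$ nodes of $U$ thus have degree above $m^{5/4}$. Let $U'$ be the rest of $U$. The rows of $\Gamma$ indexed by $U'$ form a matrix with row and column sums at most $m^{5/4}$, and so with norm at most $m^{5/4}$. Therefore, $\theta_k=m^{-5/8}$ on $U'$, and zero elsewhere, is feasible in (3). This gives $|U'|\le N\Theta m^{5/8}$, and hence
$$\xi\le Cm^{-1/4}+\Theta m^{5/8}.$$
Take $m=\Theta^{-8/7}$. The last assertion of the theorem now follows from Theorem 2. ∎

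## V. Examples

Consider a complete $m$-ary tree of any depth, with $m\ge2$. Splitting the edges by their orientation towards the root gives $\|\Gamma\|\le2\sqrt m$. The internal nodes dominate the tree, so $\gamma\le N/m$. By Theorems 2 and 5, the best signed gain has exact order $m^{1/4}$, whatever the depth. The convex gain is at most $1/g(2)$.

Next, add a ring through the leaves of a star. Then $\|\Gamma\|\le\sqrt{N-1}+2$ and $\gamma=1$, so the signed gain still has order $N^{1/4}$. The extra links do not change its order. On a ring alone, or on any network of bounded degree, Theorem 2 shows that the gain is bounded.

The improvement has a price at the hubs. In Lemma 2, the hub's error is allowed to exceed its non-cooperative value by a factor of order $m^{3/4}$. This error is included in the network MSD. Some such sacrifice is unavoidable. Let $p=\max_kp_k$. The diagonal of (5) gives
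$$1=p_k+\sum_l\big[b_{k,l}(p_k-P_{kl})-\tau b_{k,l}^2\big]\le p+D_kp^2/\tau ,$$
because $|p_k-P_{kl}|\le2p$. Hence $p\ge g(4D_k)$ for every $k$. On a tree, the worst node therefore has bounded gain, even with signed weights.

## VI. Concluding Remarks

We determined, up to constant factors, the best network MSD that diffusion LMS with real weights can reach on sparse networks of identical nodes with broadcast noise. With convex weights, a node limits the damage from link noise by listening less, and the gain on such networks stays bounded. With negative weights, a hub can cancel its own noise for its neighbors, and the gain can grow as a power of $N$. By Theorem 1, this is possible only because the receivers share the noise.

All results take $\mu\to0$ before the network grows, so the step-size needed in a given case depends on the network. We have not optimized the constants. For dense networks, the exact order of $\xi$ between the bounds of Theorems 2 and 5 is not determined here.
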